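# Stability of Radial Basis Function Interpolants Beyond Compactly Supported Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For radial basis functions whose Fourier transform is bounded below by a multiple of $r^{-d-\beta}$, the smallest eigenvalue of the interpolation matrix is known to be at least $cq^\beta$, where $q\le1$ is the separation of the points. We give an explicit $c$ in all large dimensions. For powers and thin-plate splines it exceeds the best constant obtainable from any compactly supported perturbation by a factor $(1-\epsilon)(\pi/2-\epsilon)^\beta$, uniformly in $\beta$. A recent sphere packing bound allows $\pi/2$ to be replaced by a larger absolute constant. In the plane we determine the optimal $c^{-1/\beta}$ for large $\beta$ to within $0.2\%$, and the optimal exponent for Gaussians as $q\to0$ to within $0.4\%$.

## §1. Introduction

Our subject is the worst-case stability of interpolation by a radial function $\phi$ that is conditionally positive definite of order $m\ge0$ on $\mathbb R^d$.

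**Definition 1.** *For distinct points $x_1,\dots,x_N\in\mathbb R^d$ put $r_{jk}=\|x_j-x_k\|_2$ and $A=(\phi(r_{jk}))$. Let $V$ consist of all $\alpha\in\mathbb R^N$ with $\sum_j\alpha_jp(x_j)=0$ for every polynomial $p$ of degree less than $m$, and let*
$$\lambda:=\inf\{\alpha^TA\alpha:\ \alpha\in V,\ \|\alpha\|_2=1\}.$$
*The points are $q$-separated if $r_{jk}\ge q$ for $j\ne k$. We write $\lambda^*(q)$ for the infimum of $\lambda$ over all finite $q$-separated sets.*

We use $\widehat f(\omega)=(2\pi)^{-d/2}\int f(x)e^{-i\omega\cdot x}dx$, identify radial functions with their profiles, and put
$$n:=d/2,\qquad \gamma_d:=2^{1-n}/\Gamma(n).$$
Let $S(r)$ be the mean of $|\sum_j\alpha_je^{i\omega\cdot x_j}|^2$ over the sphere $\|\omega\|_2=r$. Throughout, $\phi$ has a generalized Fourier transform $\widehat\phi\ge0$ that is continuous for $r>0$, so that [16, Chapter 8]
$$\alpha^TA\alpha=\gamma_d\int_0^\infty\widehat\phi(r)S(r)r^{d-1}dr\qquad(\alpha\in V).\tag{1}$$

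Schaback [13, Theorem 4] proves $\lambda\ge cq^\beta$ for $q\le1$ under the assumption
$$\widehat\phi(r)\ge c_\infty r^{-d-\beta}\qquad(r>1),\tag{2}$$
where $\beta,c_\infty>0$. He subtracts from $\phi$ a positive definite function $\psi$ supported in $[0,q]$, obtains $\lambda\ge\psi(0)$, and poses the maximization of $\psi(0)$ as an open problem.

The exponent $\beta$ is optimal, so the question is the size of $c$. We call $\phi$ a *pure power* if $\widehat\phi(r)=c_\infty r^{-d-\beta}$ for all $r>0$, as for $\pm r^\beta$ and the thin-plate splines. Bounds are best compared through the spectral mass of a pure power beyond a cutoff frequency $R$,
$$\Theta(R):=\gamma_d\int_R^\infty c_\infty r^{-1-\beta}dr=\frac{\gamma_dc_\infty}{\beta}R^{-\beta}.$$
A lower cutoff means a better bound.

The method of Ball [3] and Narcowich and Ward [11], in the form of [16, Theorem 12.3], uses frequencies up to about $25.5\,d/q$. Diederichs and Iske [9] reduced this to about $\pi d/q$. Wenzel and Iske [17] reach any radius above $2j_1/q\sim d/q$, where $j_1$ is the first positive zero of $J_{d/2-1}$, by the Ingham inequality of Baiocchi, Komornik and Loreti [2]. This radius is the threshold for band-limited minorants of a ball (Gonçalves [10]); see Carneiro and Littmann [7] for extremal minorants of other radial functions. Theorem 5 below shows that no compactly supported $\psi$ gets asymptotically below the cutoff $d/q$.

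We shall pass this barrier. Let $\Delta_d$ be the maximal density of sphere packings in $\mathbb R^d$, and put $\sigma_0:=\sqrt{e/(2\pi)}$. We use the two results
$$\text{(a)}\ \ \limsup_{d\to\infty}\Delta_d^{1/d}\le\sigma_0,\qquad\qquad\text{(b)}\ \ \limsup_{d\to\infty}\Delta_d^{1/d}<\sigma_0.\tag{3}$$
The first is from [12, Chapter 1], and the second is from the recent preprint [6].

**Theorem 2.** *Let $\kappa=2/\pi$. For every $\epsilon\in(0,1)$ there is $d_0(\epsilon)$ such that, for all $d\ge d_0(\epsilon)$, all $\phi$ as in (1) and all $q>0$,*
$$\lambda^*(q)\ge(1-\epsilon)\,\gamma_d\int_{\kappa d/q}^\infty\ \min_{r\le t\le(1+\epsilon)r}\big(t^d\widehat\phi(t)\big)\,\frac{dr}r.\tag{4}$$
*In particular, if (2) holds with any $\beta>0$, then for $q\le1$*
$$\lambda^*(q)\ge(1-\epsilon)\,\frac{\gamma_dc_\infty}{\beta}\left(\frac{q}{(1+\epsilon)\kappa d}\right)^{\beta}.\tag{5}$$
*The same statements hold with an absolute constant $\kappa<2/\pi$. Only this last assertion uses (3b).*

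The cutoff cannot be lowered below $d/(eq)$, again by Theorem 5. Two examples show the gain.

- For $\phi(r)=-r$ one has $\gamma_dc_\infty\sim\sqrt{2d/\pi}$. Thus (5) gives $\lambda\ge(\sqrt{\pi/2}-o(1))\,q/\sqrt d$, while compact supports give at most $(\sqrt{2/\pi}+o(1))\,q/\sqrt d$.
- For the Gaussian $e^{-ar^2}$, (4) gives $\limsup_{q\to0}4aq^2\log(1/\lambda^*(q))\le(1+\epsilon)^2\kappa^2d^2$. The earlier value is $4j_1^2\sim d^2$.

In the plane the cutoff can be located almost exactly.

**Theorem 3.** *For $d=2$, all $\phi$ as in (1) and all $q>0$,*
$$\lambda^*(q)\ge0.007\,q^{-2}\inf_{0<r\le4.45/q}\widehat\phi(r).$$
*For pure powers, all limit points of $(\lambda^*(1)/c_\infty)^{-1/\beta}$ as $\beta\to\infty$ lie in $[\pi\sqrt2,\,4.45]$. For $e^{-ar^2}$, all limit points of $4aq^2\log(1/\lambda^*(q))$ as $q\to0$ lie in $[2\pi^2,\,4.45^2]$.*

Here $\pi\sqrt2=4.4428\ldots$ comes from the square grid, and the earlier radius is $2j_1=4.809\ldots$.

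## §2. Upper Bounds for Eigenvalues

We first record what can be hoped for. Lattices are treated by the usual Toeplitz argument, as in Baxter [4].

**Lemma 4.** *Let $\mathcal L$ be a $q$-separated lattice and $\mathcal L^\circ$ its dual lattice scaled by $2\pi$. If $\phi$ is a pure power or a Gaussian, or if $\widehat\phi$ is continuous with compact support, then*
$$\lambda^*(q)\le\Sigma(\xi):=\frac{(2\pi)^{d/2}}{\det\mathcal L}\sum_{k\in\mathcal L^\circ}\widehat\phi(\|\xi+k\|_2)\qquad(\xi\notin\mathcal L^\circ).$$

**Proof:** For points in $\mathcal L$ put $p(\omega)=\sum\alpha_je^{i\omega\cdot x_j}$. Then $\alpha^*A\alpha$ and $\|\alpha\|_2^2$ are the means of $\Sigma|p|^2$ and $|p|^2$ over $\mathbb R^d/\mathcal L^\circ$. Complex $\alpha$ may be used, since $A$ is real and symmetric.

Choose $y\in\mathcal L$ with $e^{i\xi\cdot y}\ne1$, and $l\ge m$ so large that $\Sigma(\omega)|1-e^{i\omega\cdot y}|^{2l}$ is continuous. Let $p$ be $(1-e^{i\omega\cdot y})^l$ times a Dirichlet kernel centred at $\xi$. The moment conditions hold, and the Rayleigh quotients tend to $\Sigma(\xi)$ by Fejér's theorem. □

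**Theorem 5.** *Let $\phi$ be a pure power.*

*(a) For $d\ge2$ we have $\lambda^*(q)\le(1-\frac1{\pi d})^{-1}\,\Theta(d/(eq))$.*

*(b) Let $\psi$ be continuous, radial and supported in $[0,q]$, with integrable Fourier transform $\widehat\psi\le\widehat\phi$. Then $\psi(0)\le\Theta((d-Cd^{1/3})/q)$ for all large $d$, with an absolute constant $C$.*

Part (b) covers every $\psi$ admitted in [13].

**Proof:** (a) Write $B_R$ for the ball of radius $R$. The Minkowski–Hlawka theorem gives a $q$-separated lattice with $\det\mathcal L\le|B_q|$. Let $R=d/(eq)$. By Stirling's formula, the points within distance $R$ of $\mathcal L^\circ$ fill at most the fraction $|B_R||B_q|(2\pi)^{-d}\le1/(\pi d)$ of the torus. The normalized integral of $\Sigma$ over the remaining points is at most $\Theta(R)$. Now apply Lemma 4.

(b) Let $\nu=n-1$, let $j_1<j_2<\dots$ be the positive zeros of $J_\nu$, and put $h_k=2/(j_kJ_{\nu+1}(j_k)^2)$. An even entire function $F$ of exponential type at most $2$ with $F(r)r^{d-1}\in L_1(0,\infty)$ satisfies [5]
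$$\int_0^\infty F(r)r^{d-1}dr=\sum_kh_kj_k^{d-1}F(j_k).$$
Taking $F(r)=\widehat\psi(2r/q)$ we get
$$\psi(0)\le\gamma_dc_\infty(q/2)^\beta\sum_kh_kj_k^{-1-\beta}.$$

Let $\vartheta$ be the phase of $J_\nu+iY_\nu$. The Wronskian identity gives $h_k=\pi/\vartheta'(j_k)$, and $\vartheta'$ increases for $\nu>1/2$ [15, §13.74]. The phase grows by $\pi$ between consecutive zeros of $J_\nu$. It grows by $\pi/2$ between the first zero of $Y_\nu$, which exceeds $\nu$, and $j_1$. Hence $h_k\le j_k-j_{k-1}$ for $k\ge2$, and $h_1\le2(j_1-\nu)$.

The sum is therefore at most $\int_{2\nu-j_1}^\infty r^{-1-\beta}dr$, and $j_1=\nu+O(\nu^{1/3})$ finishes the proof. □

## §3. Perturbations Without Compact Support

The idea is to let $\psi$ have a tail and to control that tail by a second, positive definite function, applied to the vector $(|\alpha_j|)$. This is a two-component form of the linear programming argument of Cohn and Elkies [8].

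**Theorem 6.** *Let $\psi,g$ be real, radial, continuous and integrable, with integrable Fourier transforms. If $\widehat\psi\le\widehat\phi$, $\widehat g\ge0$, and $|\psi(r)|\le-g(r)$ for $r\ge q$, then $\lambda^*(q)\ge\psi(0)-g(0)$.*

**Proof:** For $q$-separated points and $\alpha\in V$, (1) gives
$$\alpha^TA\alpha\ge\sum_{j,k}\alpha_j\alpha_k\psi(r_{jk})\ge\psi(0)\|\alpha\|_2^2+\sum_{j\ne k}|\alpha_j\alpha_k|g(r_{jk}).$$
The last sum is at least $-g(0)\|\alpha\|_2^2$, because $\widehat g\ge0$. □

The choice $g=0$ gives the perturbation theorem of [13].

**Proof of Theorem 3:** Put $t=r^2$ and
$$\begin{aligned}p(t)&=t(t-9)^2(t-18)^2(t^2+4t+26)\\&=t^7-50t^6+863t^5-5940t^4+18630t^3-122472t^2+682344t.\end{aligned}$$
The planar Fourier transform maps $t^ke^{-t/2}$ to $e^{-t/2}\sum_{l=0}^k(-1)^l\binom kl2^{k-l}\frac{k!}{l!}t^l$. So the positive function $f=(p(t)+1700)e^{-t/2}$ has $\widehat f=(1700-h(t))e^{-t/2}$, where
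$$h(t)=t^7-48t^6+791t^5-6010t^4+29350t^3-17988t^2+112728t-653232.$$

With $y=t-21.4$, three steps of Horner's scheme give
$$41h-29p=a_0+(t-4.45)\big(Q(t)y^2-a_1y+a_2\big),$$
$$Q(t)=12t^4+49t^3+1938.21t^2+10112.9065t-16001.118075,$$
where $a_0=122610.09\ldots$, $a_1=549362.86\ldots$ and $a_2=1617601.63\ldots$.

For $t\ge4.45$ we have $Q(t)>7\cdot10^4$ and thus $a_1^2<4Q(t)a_2$. Hence $41h-29p\ge a_0$ there. In particular $h>0$, and since $41/29<\sqrt2$,
$$\sqrt2h-p>4200>1700(1+\sqrt2).$$
This says that $f+\sqrt2\widehat f\le0$ for $r\ge\rho:=\sqrt{4.45}$.

Now take $g=\widehat f$ and $\psi=\sqrt2f+\widehat f$. Then
$$\widehat g=f>0,\qquad\psi-g=\sqrt2f>0,\qquad\widehat\psi=f+\sqrt2\widehat f,\qquad\psi+g=\sqrt2\,\widehat\psi.$$
So $|\psi|\le-g$ and $\widehat\psi\le0$ for $r\ge\rho$, and $\psi(0)-g(0)=1700\sqrt2$.

For $0\le t\le4.45$, pairing consecutive terms shows $h(t)\ge h(0)$. On this interval we also have $p(t)\le682344\,t$, because $(1-\frac t9)^2(1-\frac t{18})^2\le e^{-t/3}$ and $1+\frac{4t+t^2}{26}\le e^{t/3}$. Consequently $\widehat\psi\le1.5\cdot10^6$ everywhere.

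Apply Theorem 6 to $\psi(\rho\,\cdot/q)$ and $g(\rho\,\cdot/q)$, both multiplied by
$$\frac{4.45}{1.5\cdot10^6\,q^2}\inf_{0<r\le4.45/q}\widehat\phi(r).$$
This gives the stated inequality, and with it the upper ends of both intervals. The lower ends follow from Lemma 4 with $\mathcal L=q\mathbb Z^2$ and $\xi=(\pi/q,\pi/q)$. □

## §4. Test Functions in High Dimensions

Our construction is adapted from [12, Chapter 1]. We take from there the use of Mellin transforms, the even multiplier with its constant $\pi/2$, and the control of signs by polynomial factors at a saddle point. We replace the truncation used there by a singular factor, and we add a term $Z$ that breaks the Fourier symmetry. That term leads below $2/\pi$.

Fix $0<\eta<1$, and put $b=1+\eta$ and $w(a)=e^{-a}/(2a^2\cosh ba)$. Let $\zeta$ be real and continuous, with compact support in $(0,\infty)$ and $|\zeta|\le w/2$. For $u=s+i\tau$ with $|s|<b$ define
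$$\begin{aligned}E_0(u)&=-\int_0^\infty w(a)e^{-ba}(\cosh au-1)\,da-\eta^2\log(b^2-u^2),\\ Z(u)&=\int_0^\infty\zeta(a)\sinh(a(b-u))\,da,\qquad E=E_0+Z.\end{aligned}$$
The function $E_0$ is even, and $Z$ is bounded on the strip. For $-1<s<b$ put
$$G(u)=2^{n(1+u)/2-1}\,\Gamma(n(1+u)/2),\qquad M=Ge^{nE},\qquad K=n^{-1}\log M.$$
A subscript $0$ refers to the case $\zeta=0$. Constants $c,C>0$ may depend on all fixed parameters, but not on $d$.

We need the decay of $M$ on vertical lines. Let
$$\begin{aligned}I(s,\tau)&=\int_0^\infty(1-\cos a\tau)\frac{e^{-(1+s)a}}{2a^2}\,da,\\ D(s,\tau)&=\int_0^\infty(1-\cos a\tau)\,(w+\zeta)(a)\,\sinh(a(b-s))\,da\ \ge0.\end{aligned}$$
The identity $e^{-(1+s)a}/(2a^2)-w(a)e^{-ba}\cosh as=w(a)\sinh(a(b-s))$ yields
$$\operatorname{Re}E(s+i\tau)-E(s)\le I(s,\tau)-D(s,\tau)-\frac{\eta^2}2\log\Big(1+\frac{\tau^2}{(b-s)^2}\Big)\tag{6}$$
for $-1\le s<b$. Malmstén's formula for $\log\Gamma$ gives
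$$\log\frac{|G(s+i\tau)|}{G(s)}=-\int_0^\infty\frac{(1-\cos a\tau)e^{-(1+s)a}}{a(1-e^{-2a/n})}\,da\le-nI(s,\tau).$$
Together these prove
$$|M(s+i\tau)|\le M(s)\,e^{-nD(s,\tau)}\Big(1+\frac{\tau^2}{(b-s)^2}\Big)^{-n\eta^2/2}.\tag{7}$$

Letting $\tau\to0$ shows $K''(s)\ge\eta^2/(b-s)^2$. Since $K'$ is unbounded at both ends, $r(s):=e^{K'(s)}$ maps $(-1,b)$ increasingly onto $(0,\infty)$. Put $r_*:=\sqrt{2d/\pi}$. Stirling's formula gives, as $d\to\infty$ with $s$ fixed,
$$(\gamma_dr_*^d)^{1/d}\to2\sigma_0,\qquad\log\frac{r(s)}{r_*}\to v(s):=\frac12\log\frac{\pi(1+s)}4+E'(s).\tag{8}$$
By Frullani's integral and Wallis' product, $\int_0^\infty e^{-2a}\tanh a\,\frac{da}a=\log\frac\pi2$. Therefore, for fixed $\zeta$,
$$v(s)\to-\int_0^\infty a\zeta(a)\,da\qquad\text{as }\eta\to0,\text{ uniformly for }|s-1|\le\eta/2.\tag{9}$$

Let $P$ be a real polynomial and $F(u)=P(u)e^{nE(\pm u)}$. For large $d$ define the real radial function
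$$f_F(r)=\frac n{2\pi i}\int_{\operatorname{Re}u=s}G(u)F(u)r^{-n(1+u)}du,\qquad-1<s<b.$$
By (7) for $M_0$ and the boundedness of $Z$, the integral converges absolutely and does not depend on $s$. Choosing $s$ on both sides of $0$ and of $1$ shows $f_F\in L_1\cap L_2(\mathbb R^d)$.

On the line $\operatorname{Re}u=0$, the Fourier transform acts on the quotient $G(u)^{-1}\int_0^\infty f(r)r^{n(1+u)-1}dr$ by $u\mapsto-u$. This is the classical Mellin form of the Hankel transform. Hence $f_F$ and $\widehat{f_F}$ are both integrable and continuous. Since $\gamma_dG(1)=1$, we have
$$\widehat{f_F}=f_{F(-\cdot)},\qquad f_F(0)=F(-1).\tag{10}$$

**Lemma 7.** *Let $f=f_F$ with $F=Pe^{nE}$.*

*(a) Uniformly in $s\in(-1,b)$, as $\mu:=n(1+s)\to\infty$,*
$$f(r(s))=\sqrt{\frac n{2\pi K''(s)}}\;M(s)\,r(s)^{-n(1+s)}\,\big(P(s)+o(1)\big).$$

*(b) Fix $\xi>0$. For large $d$, $f(r(s))$ has the sign of $P(s)$ whenever $|P(s)|\ge\xi$.*

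**Proof:** (a) Put $h=\min(1+s,b-s)$. For $\mu\ge1$ and $|\tau|\le1$, the standard bounds for the derivatives of $\log\Gamma$ give
$$nK''(s)\le C\mu/h^2,\qquad n|K'''(s+i\tau)|\le C\mu/h^3.$$
We claim that for all $\tau$
$$|M(s+i\tau)|\le M(s)(1+c\tau^2/h^2)^{-c\mu}.\tag{11}$$
For $s\ge0$ this follows from the last factor in (7). For $-1\le s\le0$ we have $h=1+s$ and
$$(w+\zeta)(a)\sinh(a(b-s))\ge\frac{e^{-ha}(1-e^{-2a})}{8a^2}\ge\frac{e^{-ha}}{8a(1+a)}\ge\frac{he^{-2ha}}{8a}.\tag{12}$$
Thus $D(s,\tau)\ge\frac h{16}\log(1+\tau^2/(4h^2))$ for $-1<s\le0$, which proves (11). In turn, (11) implies $nK''(s)\ge c\mu/h^2$.

Substitute $\tau=t/\sqrt{nK''(s)}$ in the integral for $f(r(s))$, and divide the integrand by $M(s)r(s)^{-n(1+s)}$. By Taylor's formula the result differs from $P(s)e^{-t^2/2}$ by $o(1)$ on bounded $t$-intervals. It is bounded by $C(1+|t|)^{\deg P}(1+ct^2/\mu)^{-c\mu}$, which decreases with $\mu$ and is integrable for large $\mu$. Dominated convergence proves (a).

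(b) By (a), the assertion holds when $\mu$ exceeds some $\mu_0$. For $\mu\le\mu_0$ the radius $r(s)$ stays bounded and $P(s)\to P(-1)$. It therefore suffices to show that
$$e^{-nE(-1)}f(r)\to P(-1)\exp\big(-\tfrac12r^2e^{-2E'(-1)}\big)\quad\text{uniformly in }r>0.$$
With $z=n(1+u)$, the difference of the two sides is
$$\frac1{2\pi i}\int_{\operatorname{Re}z=1}2^{z/2-1}\Gamma(z/2)\Big[P(-1+\tfrac zn)e^{nE(-1+z/n)-nE(-1)}-P(-1)e^{zE'(-1)}\Big]r^{-z}dz.$$
The bracket vanishes at $z=0$ and tends to zero locally uniformly in $z$.

For $0\le\operatorname{Re}z\le1$ and $y=\operatorname{Im}z$ with $|y|\ge1$, we have $|\Gamma(z/2)|\le Ce^{-\pi|y|/4}$. Also $I(s,\tau)\le\pi|\tau|/4$. By (6), the first term of the bracket times $\Gamma(z/2)$ is thus bounded by
$$C(1+|y|/n)^{\deg P}\,e^{-nD(s,y/n)}\,\big(1+y^2/(9n^2)\big)^{-n\eta^2/2}.$$
So we can move the contour to $\operatorname{Re}z=0$, where $|r^{-z}|=1$. There $s=-1$, and the left side of (12) is at least $1/(16(1+a^2))$. This gives $nD(-1,y/n)\ge c\min(|y|,n)$. Hence the part $|y|\le n$ tends to zero by dominated convergence, and the remaining part is exponentially small. □

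## §5. Counting Neighbours

We need one bound for near neighbours and one for distant ones. The first uses the function $g$ of §3.

**Lemma 8.** *Fix $T>1$ and $\delta>0$. For large $d$, all $q$-separated points satisfy*
$$\sum_{0<r_{jk}\le Tq}|\alpha_j\alpha_k|\,(q/r_{jk})^d\le(2\sigma_0e^\delta)^d\,\|\alpha\|_2^2.$$

**Proof:** Take $\zeta=0$ and $g=f_F$ with $F(u)=(1+\eta/4-u)e^{nE_0(u)}$. By (10) and Lemma 7(b), for large $d$ we have $\widehat g\ge0$, and $g(r)<0$ for $r\ge\rho:=r(1+\eta/2)$. Moreover $g(0)\le3\gamma_dM(1)$.

If $\rho\le r(s)\le T\rho$, then $s$ stays in a fixed compact subinterval of $(1,b)$, because $v(s)\to\infty$ as $s\to b$. For these radii $r=r(s)$, Lemma 7(a) and the convexity of $K$ give
$$-g(r)\ge3M(s)r^{-n(1+s)}\ge3M(1)\,r^{-d}\,\big(r(1)/(T\rho)\big)^{n\eta}.$$

Scale the points so that $q=\rho$. Since $\widehat g\ge0$, we have $\sum_{j\ne k}|\alpha_j\alpha_k|(-g(r_{jk}))\le g(0)\|\alpha\|_2^2$, and all terms on the left are nonnegative. So the sum in the lemma is at most
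$$\gamma_d\rho^d\,\big(T\rho/r(1)\big)^{n\eta}\,\|\alpha\|_2^2.$$
By (8) and (9), the $d$-th root of this factor tends to $2\sigma_0$ if we let first $d\to\infty$ and then $\eta\to0$. □

**Lemma 9.** *Let $\sigma>\limsup\Delta_d^{1/d}$. There is $T\ge2$ such that, for large $d$, a ball of radius $r\ge Tq$ contains at most $(2\sigma r/q)^d$ points of a $q$-separated set.*

**Proof:** Let $q=1$, and let $X$ consist of $N$ such points in $B_r$. Put $\ell=\sqrt r$ and take a maximal $2\ell$-separated set $Y\subset\mathbb R^d$. The Voronoi cell of $y\in Y$ lies between the balls of radii $\ell$ and $2\ell$ about $y$. Shrink it towards $y$ by the factor $1-1/(2\ell)$ to get a set $C_y$. Distinct sets $C_y$ have distance at least $1$.

Averaging over translation vectors in $y+B_{r+2\ell}$, we find a translate of $X$ with at least $N|C_y|/|B_{r+2\ell}|$ points in $C_y$. Keep these points, for every $y$. Their union is $1$-separated, and the balls of radius $1/2$ around them form a packing. Its density gives
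$$N\,(1-1/(2\ell))^d\,(2r+4\ell)^{-d}\le\Delta_d.$$
The assertion follows because $\ell\to\infty$ and $\ell/r\to0$ as $r\to\infty$. □

## §6. Lower Bounds for Eigenvalues

Theorem 2 will follow from an Ingham inequality on thin annuli, with constant close to one. Packing bounds were used in a related way for lattices by Aggarwal and Stephens-Davidowitz [1].

**Theorem 10.** *Let $\kappa=2/\pi$ and $\epsilon\in(0,1)$. For large $d$ there is a continuous function $\chi\ge0$, supported in $[1,1+\epsilon]$, with $\int\chi(t)\,dt/t=1$, such that*
$$\int\chi(t)S(Rt)\,\frac{dt}t\ge(1-\epsilon)\|\alpha\|_2^2$$
*for all $q$-separated points, all $\alpha\in\mathbb R^N$ and all $R\ge\kappa d/q$. By (3b), the same holds with an absolute constant $\kappa<2/\pi$.*

**Proof:** *Step 1: Parameters.* Given $\sigma>\limsup\Delta_d^{1/d}$, take $T$ from Lemma 9 and define $\tau_1>0$ by
$$\tfrac14\log(1+\tau_1^2/9)=1+\log(3T).$$
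There is a real continuous $\zeta_1$ with compact support in $(0,\infty)$ such that
$$\int a\zeta_1(a)\,da=2,\qquad\Big|\int\zeta_1(a)\sinh(2a)\cos(a\tau)\,da\Big|\le1\quad(|\tau|\le\tau_1).\tag{13}$$
Otherwise the Hahn–Banach and Riesz theorems would give a finite signed measure $\varpi$ on $[-\tau_1,\tau_1]$ with $a=\sinh(2a)\int\cos(a\tau)\,d\varpi(\tau)$ for all $a>0$. Both sides are entire functions of $a$, and they differ at $a=i\pi/2$.

Let $Z_1$ be the function $Z$ formed with $\zeta_1$. Let $C_1$ bound $|Z_1|$ and $|Z_1'|$ for $|\operatorname{Re}u|\le2$ and $1\le b\le2$. We take $\zeta=\theta\zeta_1$, with $\theta\in[0,1/3]$ so small that $\theta C_1\le1/3$ and $|\zeta|\le w/2$ for all these $b$. Let $\delta>0$ be small in terms of $\epsilon$. We arrange that
$$\sigma e^{\theta C_1}\le\sigma_0e^\delta\tag{14}$$
in one of two ways.

- Using (3a), take $\sigma=\sigma_0e^\delta$ and $\theta=0$.
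- Using (3b), fix $\sigma<\sigma_0$, and then fix $\theta>0$ with $\sigma e^{\theta C_1}\le\sigma_0$. This $\theta$ does not depend on $\delta$ or $\epsilon$.

In both cases put $\kappa=\frac2\pi e^{-\theta}$ and $q_0=e^{\theta+2\delta}r_*\le2r_*$. Finally we choose $\eta$ small and let $d\to\infty$. Define $\psi$ by
$$\widehat\psi=f_F,\qquad F=Pe^{nE},\qquad P(u)=\eta^2/16-(u-1)^2.$$
By (10), $\psi=f_{F(-\cdot)}$ and $\psi(0)=P(1)\gamma_dM(1)>0$.

*Step 2: The transform of $\psi$.* By Lemma 7(b), the positive part $\widehat\psi_+$ is supported in $[R_1,R_2]$, where $R_1=r(1-\eta/2)$ and $R_2=r(1+\eta/2)$. By (8), (9) and (13), both numbers $R_iq_0/(\kappa d)$ are as close to $e^{2\delta}$ as we please.

Lemma 7(b) also shows that $\widehat\psi>0$ between $r(1-\eta/8)$ and $r(1+\eta/8)$. For $s=1\mp\eta/8$, (7) gives $|\widehat\psi(r)|\le CnM(s)r^{-n(1+s)}$. Integrate this against $r^{d-1}dr$ over $r\le r(s)$ and $r\ge r(s)$, respectively. Each integral is at most
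$$CM(1)\exp\big(-n[K(1)-K(s)-(1-s)K'(s)]\big)\le CM(1)e^{-cn},$$
since $K''\ge\eta^2/9$. The negative part of $\widehat\psi$ is thus negligible, and
$$\gamma_d\int_0^\infty\widehat\psi_+(r)r^{d-1}dr=(1+o(1))\,\psi(0).\tag{15}$$

*Step 3: The tail of $\psi$.* Apply (7) to $M_0$, and use the convexity bound $K_0(s)-K_0(1)\le(s-1)\log r_0(s)$. For each of the two contours below this gives
$$\frac{\gamma_dr^d|\psi(r)|}{\psi(0)}\le Cn\,\sup_ue^{n\Xi(u)},$$
where $u=s+i\tau$ runs over the contour and
$$\Xi(u)=(1-s)\log\frac r{r_0(s)}-D_0(s,\tau)+\operatorname{Re}Z(-u)-Z(1).$$
The constant $C$ absorbs the integral of $|P(-u)|$ times the last factor of (7).

First use the line $s=1+\eta/2$, on which $r_0(s)\le2r_*$. We obtain
$$\gamma_dr^d|\psi(r)|\le Cn\,\psi(0)\,e^{\theta C_1d}\,(2r_*/r)^{\eta d/4}\qquad(r>0).\tag{16}$$

For $r\le Tq_0$ use the contour made of the segment $s=1$, $|\tau|\le\tau_1$, the two segments $0\le s\le1$, $\tau=\pm\tau_1$, and the two rays $s=0$, $|\tau|\ge\tau_1$. On it $r/r_0(s)\le3T$, because $r_0(0)/r_*\to\sqrt\pi/2$. Also $w(a)\sinh(a(b-s))\ge(1-s)e^{-3a}/(2a)$, so that
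$$D_0(s,\tau)\ge\frac{1-s}4\log(1+\tau^2/9).$$
The three parts of the contour are now estimated as follows.

- On the vertical segment, (13) gives $\operatorname{Re}Z(-u)-Z(1)\le2\theta$ for small $\eta$. Hence $\Xi\le2\theta$.
- On the horizontal segments, the choice of $\tau_1$ gives $\Xi\le-(1-s)+2\theta+\theta C_1(1-s)\le2\theta$.
- On the rays, $\Xi\le-1+2\theta C_1<0$.

Therefore
$$\gamma_dr^d|\psi(r)|\le Cn\,\psi(0)\,e^{\theta d}\qquad(0<r\le Tq_0).\tag{17}$$

*Step 4: The off-diagonal terms.* Let the points be $q_0$-separated. By (8),
$$\gamma_dq_0^d=(2\sigma_0)^de^{(\theta+2\delta)d+o(d)}.$$
Hence (17) and Lemma 8 give
$$\sum_{0<r_{jk}\le Tq_0}|\alpha_j\alpha_k\psi(r_{jk})|\le e^{-\delta d+o(d)}\psi(0)\|\alpha\|_2^2.$$
For each $j$, Lemma 9, partial summation and $Tq_0\ge2r_*$ give
$$\sum_{k:\ r_{jk}>Tq_0}r_{jk}^{-d}\,(2r_*/r_{jk})^{\eta d/4}\le(1+4/\eta)(2\sigma/q_0)^d.$$
By (16), (14) and $2|\alpha_j\alpha_k|\le\alpha_j^2+\alpha_k^2$, the pairs with $r_{jk}>Tq_0$ therefore contribute at most $e^{-\delta d+o(d)}\psi(0)\|\alpha\|_2^2$ as well. It follows that
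$$\gamma_d\int_0^\infty\widehat\psi_+(r)S(r)r^{d-1}dr\ge\sum_{j,k}\alpha_j\alpha_k\psi(r_{jk})\ge(1-o(1))\,\psi(0)\|\alpha\|_2^2,\tag{18}$$
uniformly in the points and in $\alpha$.

*Step 5: Scaling.* Put $R_0=\min(R_1,\kappa d/q_0)$. By Step 2 we may assume $R_2\le(1+\epsilon)R_0$. Let $\chi(t)$ be the multiple of $t^d\widehat\psi_+(R_0t)$ with $\int\chi(t)\,dt/t=1$. If the points $x_j$ are $q$-separated and $R\ge\kappa d/q$, then the points $(R/R_0)x_j$ are $q_0$-separated. Applying (18) to them and dividing by (15) proves the theorem. □

**Proof of Theorem 2:** Since $\int\chi(t)\,dt/t=1$, formula (1) can be rewritten as
$$\alpha^TA\alpha=\gamma_d\int_0^\infty\!\!\int\chi(t)\,(Rt)^d\,\widehat\phi(Rt)\,S(Rt)\,\frac{dt}t\,\frac{dR}R.$$
The integrand is nonnegative. Drop the range $R<\kappa d/q$, bound $(Rt)^d\widehat\phi(Rt)$ below by its minimum over $1\le t\le1+\epsilon$, and apply Theorem 10. This gives (4). Inserting (2) gives (5). □

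Theorem 10 also has a consequence for lattices. Apply Lemma 4 with $m=0$ and $\widehat\phi(r)=r^{-d}\chi(rq/(\kappa d))$. Then $\Sigma$ is positive off $\mathcal L^\circ$. So the minimal distance of a lattice times the covering radius of its dual is at most $(\kappa/(2\pi)+o(1))d$. Here $\kappa/(2\pi)\le1/\pi^2=0.1013\ldots$, with strict inequality by (3b), whereas [1] has $0.1275$.

We have not computed $d_0(\epsilon)$ or the gap $2/\pi-\kappa$, and the optimal asymptotic cutoff between $d/(eq)$ and $\kappa d/q$ remains undetermined. The factor $0.007$ in Theorem 3 is crude, so the planar gain appears only for large $\beta$ or for kernels like the Gaussian at small $q$. We expect $\pi\sqrt2$ to be the exact planar value. The square grid with alternating signs was recently shown to be optimal for two Coulomb energies with hard cores [14], but we do not prove this for our problem.
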